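# An Exact Threshold for the Oracle Property of Nonconvex Penalties with Ridge Regression under General Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** The oracle theory for nonconvex penalties combined with ridge regression (NPR) assumes errors with tails $K\exp(-Ct^d)$ and a penalty level $\lambda_1\gg(\log p_n)^{1/d}/\sqrt n$. We find the exact level that is needed when the design is arbitrary and the errors have finite variance $\sigma^2$. It is $\lambda_n^*=\{\sigma^2-D(n^{-1}\log p_n)\}^{1/2}$, where $D$ is Shannon's distortion-rate function of the errors. Under a Lindeberg condition, the oracle ridge estimator is a local minimizer above this level, and it is the unique global minimizer if the true model is also sufficiently identifiable. Below this level, for a suitable design, every local minimizer contains a false variable. In particular, $\log p_n=o(n)$ is admissible for every error distribution with finite variance. We evaluate $\lambda_n^*$, with its constant, for sub-Gaussian, Weibull and polynomial tails, and we find the exact signal strength for the local oracle property.

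**Keywords** high dimension; nonconvex penalties; oracle property; ridge regression; heavy tails; distortion-rate function.

**MR(2010) Subject Classification** 62F12; 62J05; 62J07; 94A34

## 1. Introduction

Regression problems in genomics and finance often involve far more predictors than observations, strong correlations among the predictors, and errors that are far from normal. Ridge regression [1] and the elastic net [2] stabilize the fit under collinearity. The smoothly clipped absolute deviation penalty (SCAD) [3] and the minimax concave penalty (MCP) [4] select variables without shrinking large coefficients. It is natural to ask how many predictors their combination can handle, and how the answer depends on the errors.

Wang and Wang [5] studied this combination, called NPR, for errors satisfying $\Pr(|\varepsilon_i|>t)\le K\exp(-Ct^d)$ with $1\le d\le2$. They showed that the oracle ridge estimator is a local minimizer when, among other conditions,
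$$(\log n)^{I(d=1)}\frac{(\log p_n)^{1/d}}{\sqrt n\,\lambda_1}\to0.\tag{1.1}$$
They also stated that it is the global minimizer. For Laplace errors and bounded $\lambda_1$, (1.1) restricts the dimension to $\log p_n=o(\sqrt n/\log n)$. Huang et al. [6] treated the MCP with a ridge term, also under exponential-type tails. The design conditions were weakened by Zhang and Zhang [7] for global minimizers, in [8–10] for local solutions, and by Guo, Zhu and Fan [11] for best subset selection. However, the probability bounds for least squares in [7–11] are worked out for Gaussian or sub-Gaussian errors. Kim, Choi and Oh [12] allowed finitely many moments, but then only a polynomial dimension. Heavier tails can also be handled when the entries of the design are bounded or obey moment conditions [13–15]. Comminges et al. [16] showed in the sequence model that the tails change the rates when such conditions are absent. For arbitrary designs, separating the largest errors from the others, as in Mendelson [17], gives upper bounds on the noise up to unspecified constants. None of these results locates the threshold of the oracle property for a general error distribution.

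In this paper we locate it. Theorem 2.2 removes the tail condition of [5] and replaces (1.1) by a comparison of $\lambda_1$ with $\lambda_n^*$. The global statement of [5] is not valid under its stated conditions (Example 2.4), and Theorem 2.6 gives a global result at the new level under an explicit design condition. Theorem 2.9 shows that the level cannot be lowered by any constant factor.

Several ideas in the proofs are borrowed. For a fixed error distribution and a fixed positive value of $n^{-1}\log p_n$, the covering argument in Lemma 2.8 is essentially Shannon's source coding theorem [18,19]. Here the rate may tend to zero, and a small relative error in $\sigma^2-D$ is required. Bounding a selected statistic through mutual information follows Russo and Zou [20]. The reduction of a concave penalty to a count of variables is related to the null consistency of [7] and to the comparison with the hard thresholding penalty in She [21]; we carry it out by Maurey's randomization [22].

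The paper proceeds as follows. Section 2 proves the local and global oracle properties and their sharpness. Section 3 evaluates the threshold for particular error distributions. Section 4 determines the minimal signal strength, and Section 5 discusses the scope of the results.

## 2. Theoretical properties

We use the model and notation of [5]. Let $Y=\mathbf X\beta_0+\varepsilon$, where the deterministic matrix $\mathbf X=(X_1,\ldots,X_{p_n})$ has standardized columns, that is, $\mathbf 1^TX_j=0$ and $\|X_j\|^2=n$. Put $J_{n1}=\{j:\beta_{0j}\ne0\}$, $k_n=|J_{n1}|\ge1$ and $b_{n1}=\min_{j\in J_{n1}}|\beta_{0j}|$. Split $\mathbf X=(\mathbf X_1,\mathbf X_2)$, $\beta_0=(\beta_{10}^T,0^T)^T$ and $v=(v_{(1)}^T,v_{(2)}^T)^T$ according to $J_{n1}$ and its complement. Let $\tau_{n1}$ be the smallest eigenvalue of $\Sigma_{11}=n^{-1}\mathbf X_1^T\mathbf X_1$.

The NPR estimator $\hat\beta_n$ minimizes
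$$Q_n(\beta)=\frac1{2n}\|Y-\mathbf X\beta\|^2+\sum_{j=1}^{p_n}p_{\lambda_1}(|\beta_j|)+\frac{\lambda_2}2\|\beta\|^2,\tag{2.1}$$
where $\lambda_1>0$, $\lambda_2\ge0$ and $\tau_{n1}+\lambda_2>0$. Centering $Y$ changes $Q_n$ only by a constant. The penalty is $p_\lambda(t)=\int_0^tp_\lambda'(u)\,du$, where $p'_\lambda$ is continuous and, for a constant $a>0$,
$$(\lambda-t/a)_+\le p_\lambda'(t)\le\lambda I(t<a\lambda),\qquad t>0.\tag{2.2}$$
The SCAD and the MCP satisfy (2.2). The vanishing of $p'_\lambda$ beyond $a\lambda$ is also used in the proofs of [5].

Define $\mathbf N=(\Sigma_{11}+\lambda_2\mathbf I)^{-1}$ and $\mathbf M=\mathbf I_n-n^{-1}\mathbf X_1\mathbf N\mathbf X_1^T$. The eigenvalues of $\mathbf M$ lie in $[0,1]$. The oracle ridge estimator $\hat\beta_n^0$ is zero outside $J_{n1}$, and its part in $J_{n1}$ and its residual are
$$\hat\beta^0_{1n}=\beta^*+n^{-1}\mathbf N\mathbf X_1^T\varepsilon,\qquad Y-\mathbf X\hat\beta_n^0=\mathbf MY=\lambda_2\mathbf X_1\mathbf N\beta_{10}+\mathbf M\varepsilon,\tag{2.3}$$
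where $\beta^*=\beta_{10}-\lambda_2\mathbf N\beta_{10}$. Write $\Phi(v)=n^{-1}\|\mathbf Xv\|^2+\lambda_2\|v_{(1)}\|^2$. Expanding (2.1), using the normal equations of $\hat\beta_n^0$ and dropping $\lambda_2\|v_{(2)}\|^2/2$, we get
$$\begin{aligned}Q_n(\hat\beta_n^0+v)-Q_n(\hat\beta_n^0)\ge{}&\tfrac12\Phi(v)+\sum_{j\notin J_{n1}}p_{\lambda_1}(|v_j|)-n^{-1}Y^T\mathbf M\mathbf X_2v_{(2)}\\&+\sum_{j\in J_{n1}}\{p_{\lambda_1}(|\hat\beta^0_{nj}+v_j|)-p_{\lambda_1}(|\hat\beta^0_{nj}|)\}.\end{aligned}\tag{2.4}$$

Let $H$, $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ denote entropy, relative entropy and mutual information, with natural logarithms. We use their standard properties [24,25], including the variational inequality
$$\int h\,d\mu'\le\mathrm{KL}(\mu'\|\mu)+\log\int e^h\,d\mu.\tag{2.5}$$
For a square integrable variable $\xi$, define
$$G_\xi(R)=\sup\{\operatorname{Var}E(\xi\mid W):\ I(\xi;W)\le R\},$$
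where $W$ ranges over all random elements defined jointly with $\xi$. Then $G_\xi(R)=\operatorname{Var}\xi-D_\xi(R)$, where $D_\xi(R)=\inf\{E(\xi-U)^2:I(\xi;U)\le R\}$ is the distortion-rate function.

The function $G_\xi$ is nondecreasing and $G_\xi(0)=0$. It is concave, because one may choose between two elements $W$ by an independent coin and record the coin as well. Hence $G_\xi(R)/R$ is nonincreasing. We write
$$G=G_{\varepsilon_1},\qquad R_n=n^{-1}\log p_n,\qquad \lambda_n^*=\sqrt{G(R_n)}.$$
If $\xi$ is a function of $\varepsilon_1$, the data processing and triangle inequalities give
$$\sqrt{G(R)}\le\sqrt{G_\xi(R)}+\sqrt{\operatorname{Var}(\varepsilon_1-\xi)}.\tag{2.6}$$

### 2.1. Local optimality of the oracle ridge estimator

The following conditions will be used.

(B1) The errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. Their distribution may depend on $n$, and $p_n\to\infty$.

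(B2) The positive sequence $\nu_n$ satisfies at least one of the following:

(i) $\nu_n\ge\lambda_n^*$ and $\max_i|\varepsilon_i|=o_P(\sqrt n\,\nu_n)$;

(ii) $\limsup_n G(\pi R_n)/(\pi\nu_n^2)\le1$ for every $\pi\in(0,1)$.

(B3) For some numbers $s_n$ with $\Pr(\|\hat\beta^0_{1n}-\beta^*\|_\infty>s_n)\to0$, we have $\Delta_n:=\min_{j\in J_{n1}}|\beta_j^*|-s_n-a\lambda_1>0$.

Condition (B2) specifies a noise level and does not restrict the errors, since (ii) holds whenever $\nu_n/\lambda_n^*\to\infty$. Its purpose is to allow the exact choice $\nu_n=\lambda_n^*$. This choice is available when no single error dominates, by (i), or when $G$ is nearly linear at zero, by (ii). Condition (B3) is the usual requirement on the smallest signal. The rows of $n^{-1/2}\mathbf N\mathbf X_1^T$ have norm at most $(\tau_{n1}+\lambda_2)^{-1/2}$, so Lemma 2.1 shows that
$$s_n=2\nu_n(\tau_{n1}+\lambda_2)^{-1/2}\tag{2.7}$$
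always has the required probability property.

The first lemma bounds the noise on submodels of all sizes at once.

**Lemma 2.1** *Assume (B1). Let $z_1,\ldots,z_{p_n}$ be deterministic vectors in $\mathbb R^n$, let $\mathbf P_A$ be the projection onto the span of $\{z_j:j\in A\}$, and put $S=\max_{A\ne\emptyset}\|\mathbf P_A\varepsilon\|/\sqrt{n|A|}$. For all $\pi,\eta\in(0,1)$,*
$$\Pr\Big\{(1-\eta)^2S^2>\frac1\pi\,G\Big(\frac\pi n\log\frac{6ep_n}{\pi\eta}\Big)\Big\}\le\pi.\tag{2.8}$$
*If (B2) also holds, then $\Pr\{S>(1+\delta)\nu_n\}\to0$ for every $\delta>0$.*

**Proof** For each $A$, fix an $\eta$-net of the unit sphere of the range of $\mathbf P_A$ with at most $(3/\eta)^{|A|}$ points. Let $x>0$ satisfy $\Pr(S\ge x)\ge\pi$. On $\{S\ge x\}$, select a nonempty set $A$ and a point $u$ of its net such that
$$u^T\varepsilon\ge(1-\eta)x\sqrt{n|A|}.$$
On the complement put $A=\emptyset$ and $u=0$. Let $W=(A,u)$ and $\mu=E|A|$, so that $\mu\ge\pi$. Conditioning the last display on $W$ gives
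$$E\|E(\varepsilon\mid W)\|^2\ge(1-\eta)^2x^2n\mu.\tag{2.9}$$

The geometric distribution maximizes entropy on the nonnegative integers for a given mean. Therefore
$$H(|A|)\le\log(1+\mu)+\mu\log(1+1/\mu)\le\mu\log(2e/\pi).$$
Given $|A|=l$, the pair $W$ takes at most $(3p_n/\eta)^l$ values. Thus $H(W)\le\mu h$, where $h=\log\{6ep_n/(\pi\eta)\}$. Independence of the errors gives $\sum_iI(\varepsilon_i;W)\le H(W)$. By concavity of $G$,
$$E\|E(\varepsilon\mid W)\|^2\le\sum_{i=1}^nG(I(\varepsilon_i;W))\le nG(\mu h/n)\le\frac{n\mu}\pi G(\pi h/n).$$
Together with (2.9), this gives $(1-\eta)^2x^2\le\pi^{-1}G(\pi h/n)$. Every larger $x$ therefore has $\Pr(S\ge x)<\pi$, which proves (2.8).

For fixed $\pi$ and $\eta$, we have $G(\pi h/n)\le(h/\log p_n)G(\pi R_n)$ and $h/\log p_n\to1$. Under (B2)(ii), the second assertion follows by taking $\eta$ and $\pi$ small.

Under (B2)(i), take $\eta$ small and $\pi$ close to one. Since $G(\pi R_n)\le\nu_n^2$, we obtain for large $n$
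$$\Pr\{S\le(1+\delta/2)\nu_n\}\ge1-\pi>0.\tag{2.10}$$
Choose $T_n=o(\sqrt n\,\nu_n)$ such that $\Omega_n=\{\max_i|\varepsilon_i|\le T_n\}$ has probability tending to one. Given $\Omega_n$, the errors are still independent. The function $S$ is convex in $\varepsilon$, and any subgradient $g$ has $\|g\|^2\le1/n$. Let $S_i$ be its value when $\varepsilon_i$ is resampled from the conditional law. Then $(S-S_i)_+\le2T_n|g_i|$, and the Efron–Stein inequality [25, Theorem 3.1] gives
$$\operatorname{Var}(S\mid\Omega_n)\le\sum_iE\{(S-S_i)_+^2\mid\Omega_n\}\le4T_n^2/n=o(\nu_n^2).$$
Hence $S=c_n+o_P(\nu_n)$ for some constants $c_n$. By (2.10), $\limsup c_n/\nu_n\le1+\delta/2$, and the assertion follows. □

The effect of the ridge bias on the inactive variables is measured by
$$B_n=\lambda_2\max_{j\notin J_{n1}}|n^{-1}X_j^T\mathbf X_1\mathbf N\beta_{10}|.$$

**Theorem 2.2** *Assume (B1)–(B3) and $\limsup_n(\nu_n+B_n)/\lambda_1<1$. Then, with probability tending to one, $\hat\beta_n^0$ has support $J_{n1}$ and is a strict local minimizer of (2.1).*

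**Proof** Apply Lemma 2.1 to $z_j=\mathbf MX_j$. Since $\|z_j\|\le\sqrt n$, (2.3) and (B3) show that, with probability tending to one,
$$g:=\max_{j\notin J_{n1}}|n^{-1}X_j^T\mathbf MY|\le B_n+S<\lambda_1,\qquad\min_{j\in J_{n1}}|\hat\beta_{nj}^0|\ge a\lambda_1+\Delta_n.$$
On this event the last sum in (2.4) vanishes when $\|v\|_\infty\le\Delta_n$. By (2.2), $p_{\lambda_1}(t)\ge\lambda_1t-t^2/(2a)$. Thus
$$Q_n(\hat\beta_n^0+v)-Q_n(\hat\beta_n^0)\ge\tfrac12\Phi(v)+\sum_{j\notin J_{n1}}\Big(\lambda_1-g-\frac{|v_j|}{2a}\Big)|v_j|.$$
For small $v$ with $v_{(2)}\neq0$ the sum is positive. If $v_{(2)}=0$ and $v\ne0$, then $\Phi(v)\ge(\tau_{n1}+\lambda_2)\|v\|^2>0$. □

**Remark 2.3** For $p_n\ge n$ and $k_n\ge2$, this contains Theorem 2.2 of [5]. Under conditions (A1)–(A5) of that paper, Theorem 3.2 below gives $\lambda_n^*=O\{(\log p_n)^{1/d}/\sqrt n\}=o(\lambda_1)$, so $\nu_n=\lambda_1/4$ satisfies (B2)(ii). Condition (A5) gives $B_n<\lambda_1/2$. Condition (A4) and the bound for the term $\mathrm T_1$ in [5] give (B3) with $s_n=(b_{n1}-a\lambda_1)/2$.

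### 2.2. Coincidence of the NPR estimator with the oracle ridge estimator

Theorem 2.3 of [5] asserts global optimality under (A1)–(A5) whenever $\rho+\lambda_2>0$, where $\rho$ is the smallest eigenvalue of $n^{-1}\mathbf X^T\mathbf X$. A further condition is needed, even for normal errors.

**Example 2.4** Let the errors be standard normal, $p_n=n$, $k_n=1$ and $\beta_{01}=1$, and let the second column equal the first. Take $\lambda_1=n^{-1/4}$ and $\lambda_2=\lambda_1/4$. The conditions of [5] hold for large $n$, and $\hat\beta_{n1}^0\to1$ in probability. Now divide this coefficient equally between the two columns. The fit is unchanged, the ridge term falls by $\lambda_2(\hat\beta^0_{n1})^2/4$, and the nonconvex penalty rises by at most $a\lambda_1^2=o(\lambda_2)$. So $\hat\beta_n^0$ is not a global minimizer, with probability tending to one.

For an integer $m=m_n\ge1$, define
$$\kappa_m=\inf\{\Phi(v)/\|v_{(1)}\|^2:\ v_{(1)}\ne0,\ \|v_{(2)}\|_0\le m\},$$
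where $\|\cdot\|_0$ counts nonzero entries. This number is at least $\lambda_2$ plus the lower sparse eigenvalue of order $k_n+m$. Like the margin in [11], it tolerates exact collinearity among the inactive variables. When $\kappa_m>0$, put $\gamma_n=\gamma_{n1}+\gamma_{n2}$, where
$$\gamma_{n1}=\frac{\|\beta_{10}\|}{\lambda_1}\max\Big\{\frac{\lambda_2}{\sqrt{\kappa_m}},\sqrt{\frac{\lambda_2}m}\Big\},\qquad\gamma_{n2}=2a\max\Big\{\frac{\lambda_1^2}{\kappa_m\Delta_n^2},\frac{k_n}m\Big\}.$$
The first term accounts for the ridge bias, and the second for the penalty saved by deleting true variables.

**Lemma 2.5** *Let $a\ge1$ and $F(v)=\Phi(v)+\lambda_1^2\|v_{(2)}\|_0$. For every $v$ there is a random vector $\tilde v$ with $\tilde v_{(1)}=v_{(1)}$, $E\tilde v=v$ and*
$$\tfrac12EF(\tilde v)\le\tfrac12\Phi(v)+\sum_{j\notin J_{n1}}p_{\lambda_1}(|v_j|).$$

**Proof** Independently for each $j\notin J_{n1}$ with $|v_j|<\lambda_1$, let $\tilde v_j$ be $\lambda_1\operatorname{sgn}(v_j)$ with probability $|v_j|/\lambda_1$, and zero otherwise. Leave the other coordinates unchanged. Since the columns are standardized, $E\Phi(\tilde v)=\Phi(v)+\sum_j\operatorname{Var}\tilde v_j$. A randomized coordinate contributes
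$$\tfrac12\operatorname{Var}\tilde v_j+\tfrac12\lambda_1^2\Pr(\tilde v_j\ne0)=\lambda_1|v_j|-v_j^2/2\le p_{\lambda_1}(|v_j|).$$
Any other coordinate outside $J_{n1}$ contributes $\lambda_1^2/2\le p_{\lambda_1}(\lambda_1)\le p_{\lambda_1}(|v_j|)$. □

**Theorem 2.6** *Let $a\ge1$. Assume (B1)–(B3) and $\limsup_n(\nu_n/\lambda_1+\gamma_n)<1$ for some sequence $m_n$. Then, with probability tending to one, $\hat\beta_n^0$ is the unique global minimizer of (2.1). In particular, $\Pr(\hat\beta_n=\hat\beta_n^0)\to1$.*

**Proof** Choose $\delta>0$ such that $\theta=(1+\delta)\nu_n/\lambda_1$ satisfies $\theta+\gamma_n<1$ for large $n$. Take $z_j=\mathbf MX_j$ in Lemma 2.1. We work on the event where $S\le\theta\lambda_1$ and $\min_{j\in J_{n1}}|\hat\beta^0_{nj}|\ge a\lambda_1+\Delta_n$. Its probability tends to one.

A term of the last sum in (2.4) is zero unless $|v_j|>\Delta_n$, and it is never below $-a\lambda_1^2$. Hence
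$$Q_n(\hat\beta_n^0+v)-Q_n(\hat\beta_n^0)\ge\tfrac12\Phi(v)+\sum_{j\notin J_{n1}}p_{\lambda_1}(|v_j|)-\Gamma(v),\tag{2.11}$$
where $\Gamma(v)=n^{-1}Y^T\mathbf M\mathbf X_2v_{(2)}+a\lambda_1^2\min\{k_n,\|v_{(1)}\|^2/\Delta_n^2\}$.

Put $z=\mathbf X_2v_{(2)}$, $u=-n^{-1}\mathbf N\mathbf X_1^Tz$ and $l=\|v_{(2)}\|_0$. By (2.3),
$$\Gamma(v)=n^{-1}\varepsilon^T\mathbf Mz-\lambda_2u^T\beta_{10}+a\lambda_1^2\min\{k_n,\|v_{(1)}\|^2/\Delta_n^2\}=:\mathrm T_1+\mathrm T_2+\mathrm T_3.$$
For fixed $v_{(2)}$, the function $\Phi$ is minimized at $v_{(1)}=u$. Therefore
$$\Phi(v)\ge n^{-1}\|\mathbf Mz\|^2+\lambda_2\|u\|^2,$$
and the right side is at least $\kappa_m\|u\|^2$ if $l\le m$. Also $\lambda_1\sqrt{l\Phi(v)}\le F(v)/2$.

The vector $\mathbf Mz$ lies in the span of $l$ of the $z_j$. So $\mathrm T_1\le S\sqrt{l\Phi(v)}\le\theta F(v)/2$.

For $\mathrm T_2$, note that $u=0$ if $l=0$. If $1\le l\le m$, then $\lambda_2\|u\|\le\lambda_2\sqrt{l\Phi(v)/\kappa_m}$. If $l>m$, then $\lambda_2\|u\|\le\sqrt{\lambda_2\Phi(v)}\le\sqrt{\lambda_2l\Phi(v)/m}$. In each case $\mathrm T_2\le\gamma_{n1}F(v)/2$.

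For $\mathrm T_3$, use $\|v_{(1)}\|^2\le F(v)/\kappa_m$ if $l\le m$, and $\lambda_1^2\le F(v)/m$ if $l>m$. This gives $\mathrm T_3\le\gamma_{n2}F(v)/2$.

Thus $\Gamma\le(\theta+\gamma_n)F/2$ everywhere. Apply this inequality to the vector $\tilde v$ of Lemma 2.5 and average with the data held fixed. Since $\Gamma$ is affine in $v_{(2)}$, we have $E\Gamma(\tilde v)=\Gamma(v)$. Then (2.11) yields
$$Q_n(\hat\beta_n^0+v)-Q_n(\hat\beta_n^0)\ge(1-\theta-\gamma_n)\Big\{\tfrac12\Phi(v)+\sum_{j\notin J_{n1}}p_{\lambda_1}(|v_j|)\Big\},$$
which is positive for $v\ne0$. □

**Remark 2.7** Under (B1) and (B2), with $a\ge1$, the following conditions suffice:
$$\lambda_1=2\nu_n,\qquad m\ge16ak_n,\qquad8\sqrt{\lambda_2}\,\|\beta_{10}\|\le\lambda_1,\qquad b_{n1}\ge\big(a+6\sqrt{a/\kappa_m}\big)\lambda_1.$$
Indeed, $\lambda_2\le\kappa_m\le\tau_{n1}+\lambda_2$, so $\gamma_{n1}\le1/8$ and $\|\beta^*-\beta_{10}\|\le\lambda_1/(8\sqrt{\kappa_m})$. With (2.7) we get $\Delta_n\ge4\lambda_1\sqrt{a/\kappa_m}$, and hence $\gamma_{n2}\le1/8$.

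### 2.3. Sharpness of the threshold

For the converse we use a Lindeberg condition at the scale $\lambda_n^*$.

(B4) For every $\delta>0$, $E\{\varepsilon_1^2I(|\varepsilon_1|>\delta\sqrt n\,\lambda_n^*)\}=o(\lambda_n^{*2})$.

By Markov's inequality, (B4) implies (B2)(i) with $\nu_n=\lambda_n^*$. It is verified for the usual tails in Section 3.

**Lemma 2.8** *Assume (B1) and (B4). Let $\mathbf P$ be a deterministic orthogonal projection of rank $r=n-o(n)$ with $\mathbf P\mathbf 1=0$, and let $p_n/2\le p_n'\le p_n$. There are $p_n'$ deterministic unit vectors $u_j$ in the range of $\mathbf P$ such that $\max_j|u_j^T\varepsilon|/(\sqrt n\,\lambda_n^*)\to1$ in probability.*

**Proof** The upper bound follows from Lemma 2.1. For the lower bound fix $\eta\in(0,1/4)$.

*Step 1: truncation.* By (B4) there are $\delta_n\to0$ such that $T=2\delta_n\sqrt n\,\lambda_n^*$ satisfies $E\{\varepsilon_1^2I(|\varepsilon_1|>T/2)\}=o(\delta_n^2\lambda_n^{*2})$. Let $\xi_i$ be $\varepsilon_iI(|\varepsilon_i|\le T/2)$ minus its mean, and let $\boldsymbol\xi=(\xi_1,\ldots,\xi_n)^T$. Then $|\xi_i|\le T$ and $\Pr(\mathbf P\boldsymbol\xi=\mathbf P\varepsilon)\to1$.

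Put $R=(1-\eta)R_n$. By (2.6) and concavity, $G_{\xi_1}(R)\ge(1-\eta-o(1))\lambda_n^{*2}$. So for large $n$ there is $U=E(\xi_1\mid W)$ with
$$|U|\le T,\qquad I(\xi_1;U)\le R,\qquad g:=EU^2\ge(1-2\eta)\lambda_n^{*2}.$$
In particular, $T^2=o(ng)$.

*Step 2: a coupling with bounded likelihood ratio.* Let $\mu$ be the law of $U$ and $\phi(x,u)=2xu-u^2$. Then $E\phi(\xi_1,U)=g$, and $|\phi|\le3T^2$ on $[-T,T]^2$. For $t\ge0$ define
$$\psi_t(x)=\log\int e^{t\phi(x,u)}\mu(du),\qquad\iota_t(x,u)=t\phi(x,u)-\psi_t(x).$$
Applying (2.5) to the conditional law of $U$ given $\xi_1$ yields $E\psi_t(\xi_1)\ge tg-R$.

Given $\xi_1=x$, draw $Z_1$ from $e^{\iota_t(x,u)}\mu(du)$. The function $i(t)=E\iota_t(\xi_1,Z_1)$ is continuous, $i(0)=0$, and
$$tE\phi(\xi_1,Z_1)=i(t)+E\psi_t(\xi_1)\ge i(t)+tg-R.$$
Let $t_0=R/(\eta g)$. If $i(t_0)\le R$, take $t=t_0$. Otherwise take $t\in(0,t_0)$ with $i(t)=R$. In both cases
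$$i(t)\le R,\qquad E\phi(\xi_1,Z_1)\ge g':=(1-\eta)g,\qquad\iota_t\le6t_0T^2.\tag{2.12}$$

Let $(\xi_i,Z_i)$, $i\le n$, be independent copies of this pair. For $b\ge0$ and $x\le b$ we have $x^2\le(b+2)(e^{-x}-1+x)$. This holds because $e^{-x}-1+x$ is at least $x^2/2$ for $x\le0$ and at least $x^2/(2+x)$ for $x\ge0$. Since $Ee^{-\iota_t(\xi_1,Z_1)}=1$, it follows that $E\iota_t(\xi_1,Z_1)^2\le(6t_0T^2+2)R$. Chebyshev's inequality gives
$$\Pr\Big\{\sum_i\iota_t(\xi_i,Z_i)>(1+\eta)nR\Big\}\le\frac{6T^2}{\eta^3ng}+\frac2{\eta^2nR}\to0.\tag{2.13}$$

*Step 3: correlation after projection.* Let $c=E\xi_1Z_1$ and $w=\operatorname{Var}Z_1$. By (2.12), $2c-w\ge g'$. Hence
$$c\ge g'/2,\qquad w\le2c,\qquad w\le c^2/g'.$$
For independent identically distributed centered pairs $(x_i,y_i)$ with $|y_i|\le2T$, we have $Ex^T\mathbf Py=rEx_1y_1$ and
$$\operatorname{Var}(x^T\mathbf Py)=\sum_iP_{ii}^2\operatorname{Var}(x_1y_1)+\sum_{i\ne j}P_{ij}^2\{Ex_1^2Ey_1^2+(Ex_1y_1)^2\}\le8rT^2Ex_1^2.$$
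Use this with $x=Z-EZ$, first for $y=\boldsymbol\xi$ and then for $y=x$. Both variances are at most $16rT^2c=o(r^2c^2)$. Since $\mathbf P\mathbf 1=0$ and $c\le2c^2/g'$,
$$Z^T\mathbf P\boldsymbol\xi=(1+o_P(1))rc,\qquad\|\mathbf PZ\|^2=rw+o_P(rc)\le(1+o_P(1))rc^2/g'.$$
As $g'\ge(1-3\eta)\lambda_n^{*2}$, with probability tending to one
$$Z^T\mathbf P\boldsymbol\xi>\sqrt{(1-4\eta)n}\,\lambda_n^*\,\|\mathbf PZ\|.\tag{2.14}$$

*Step 4: choice of the vectors.* For a given value of $\boldsymbol\xi$, let $\mathcal A(\boldsymbol\xi)$ be the set of values of $Z$ that satisfy (2.14) and $\sum_i\iota_t(\xi_i,Z_i)\le(1+\eta)nR$. Its conditional probability $\pi(\boldsymbol\xi)$ tends to one in probability, by (2.13) and (2.14). A change of measure gives
$$\mu^{\otimes n}(\mathcal A(\boldsymbol\xi))\ge\pi(\boldsymbol\xi)e^{-(1+\eta)nR}=\pi(\boldsymbol\xi)\,p_n^{-(1-\eta^2)}.$$
Draw $p_n'$ independent vectors $U^{(j)}$ from $\mu^{\otimes n}$, independently of the errors. The probability that none belongs to $\mathcal A(\boldsymbol\xi)$ is at most $E\exp\{-p_n^{\eta^2}\pi(\boldsymbol\xi)/2\}\to0$. By Fubini's theorem, the same bound holds for some fixed realization of these vectors.

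Put $u_j=\mathbf PU^{(j)}/\|\mathbf PU^{(j)}\|$. A vector with $\mathbf PU^{(j)}=0$ cannot satisfy (2.14), and for it we take any unit vector in the range of $\mathbf P$. Then $\max_ju_j^T\varepsilon>\sqrt{(1-4\eta)n}\,\lambda_n^*$ with probability tending to one. Finally, let $\eta$ tend to zero sufficiently slowly. □

**Theorem 2.9** *Assume (B1), (B4), $k_n=o(n)$ and $k_n\le p_n/2$.*

*(i) Suppose that $\liminf\lambda_1/\lambda_n^*>1$ and (B3) holds. If $B_n=o(\lambda_1)$, then $\hat\beta_n^0$ is a strict local minimizer of (2.1) with probability tending to one. If $a\ge1$ and $\gamma_n\to0$, then it is the unique global minimizer with probability tending to one.*

*(ii) For every standardized $\mathbf X_1$ there is a standardized $\mathbf X_2$ with $\mathbf X_1^T\mathbf X_2=0$ and the following property. For each $\delta\in(0,1)$, with probability tending to one, every local minimizer of (2.1) has a nonzero coordinate outside $J_{n1}$. This holds simultaneously for all $\beta_{10}$, all $\lambda_2\ge0$ and all $\lambda_1\le(1-\delta)\lambda_n^*$.*

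**Proof** Part (i) follows from Theorems 2.2 and 2.6 with $\nu_n=\lambda_n^*$.

For (ii), let $\mathbf P$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $\mathbf X_1$. Take the $p_n-k_n$ columns of $\mathbf X_2$ to be $\sqrt n\,u_j$, with $u_j$ from Lemma 2.8. Suppose that $\beta$ is a local minimizer supported in $J_{n1}$. Since $p_{\lambda_1}(t)\le\lambda_1t$, perturbing a coordinate $j\notin J_{n1}$ shows that
$$\lambda_1\ge\max_{j\notin J_{n1}}|n^{-1}X_j^T(Y-\mathbf X\beta)|=\max_{j\notin J_{n1}}|n^{-1}X_j^T\varepsilon|.\tag{2.15}$$
The right side is $(1+o_P(1))\lambda_n^*$, and it does not depend on $\beta_{10}$, $\lambda_1$ or $\lambda_2$. □

**Remark 2.10** The design in (ii) has $B_n=0$ and $\kappa_m=\tau_{n1}+\lambda_2$ for every $m$. Taking $m$ large gives $\gamma_n\to0$ whenever $\tau_{n1}$ is bounded away from zero, $\lambda_2\|\beta_{10}\|=o(\lambda_1)$ and $\lambda_1=o(\Delta_n)$. So both parts apply to the same design, and $\lambda_n^*$ is the exact threshold for the global as well as the local oracle property.

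## 3. Studies of particular error distributions

We now evaluate $G$. Let $t_q=\inf\{t\ge0:\Pr(|\varepsilon_1|>t)\le q\}$ and
$$V(q)=\int_0^qt_u^2\,du=\sup\{E\varepsilon_1^2h(\varepsilon_1):0\le h\le1,\ Eh(\varepsilon_1)\le q\}.$$
This concave function is the part of the variance carried by the largest fraction $q$ of the errors. Part (i) of the next lemma uses the device of quantizing only the large values, as in Weidmann and Vetterli [23].

**Lemma 3.1** *Assume (B1).*

*(i) For $q,\eta\in(0,1)$, $G\big(q\{\log(1/q)+3+1/\eta\}\big)\ge(1-\eta^2)V(q)$.*

*(ii) For $\Lambda>e$, $\sqrt{G(R)}\le2\sqrt{\Lambda V(1/\Lambda)R}+\sqrt{V(R/(\log\Lambda-1))}$.*

*(iii) If $\log E\exp(\xi^2/\omega)\le\epsilon$ for some $\omega>0$, then $G_\xi(R)\le(1+4\sqrt\epsilon)^2\omega R$.*

**Proof** (i) Randomizing at ties, choose an event $\mathcal B$ of probability $q$ with $E(\varepsilon_1^2;\mathcal B)=V(q)$. Put $h=\eta\sqrt{V(q)/q}$. Let $W=\lfloor\varepsilon_1/h\rfloor$ on $\mathcal B$, and let $W$ be a separate symbol elsewhere. Predicting $\varepsilon_1$ by $hW$ on $\mathcal B$ and by zero elsewhere has mean squared error at most $\sigma^2-(1-\eta^2)V(q)$.

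Comparison with the law proportional to $e^{-|j|}$ shows that the entropy of an integer variable is at most one plus its mean absolute value. Since $E(|W|\mid\mathcal B)\le1+1/\eta$, we get $H(W)\le q\log(e/q)+q(2+1/\eta)$. This proves (i).

For the other parts, let $f$ be a probability density with respect to the law of $\xi$. Write $m(f)=E\xi(f-1)$ and $\ell(f)=Ef\log f$. The Hellinger bound $E(\sqrt f-1)^2\le\ell(f)$ and the Cauchy–Schwarz inequality give, for any event $\mathcal B$,
$$\{E(\xi(f-1);\mathcal B)\}^2\le2\ell(f)\,E(\xi^2(f+1);\mathcal B).\tag{3.1}$$
If $I(\xi;W)\le R$ and $f_W$ is the conditional density given $W$, then $E_Wf_W=1$, $E_W\ell(f_W)\le R$ and $\operatorname{Var}E(\xi\mid W)=E_Wm(f_W)^2$.

(ii) Take $\xi=\varepsilon_1$ and split $m=m_1+m_2$ according to $f\le\Lambda$ and $f>\Lambda$. Both $E(\xi^2f;f\le\Lambda)$ and $E\xi^2$ are at most $\Lambda V(1/\Lambda)$. So (3.1) gives $m_1^2\le4\Lambda V(1/\Lambda)\ell(f)$.

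Next, $m_2^2\le E(\xi^2f;f>\Lambda)$. Hence $E_Wm_2^2\le E\xi^2h$, where $h=E_W\{f_WI(f_W>\Lambda)\}\le1$. The inequality $(\log\Lambda-1)fI(f>\Lambda)\le f\log f-f+1$ gives $Eh\le R/(\log\Lambda-1)$. Minkowski's inequality now proves (ii).

(iii) By (2.5), $E\xi^2f\le\omega(\ell+\epsilon)$ and $E\xi^2\le\omega\epsilon$. If $\ell\ge1/4$, then
$$|m|\le\sqrt\omega(\sqrt\ell+2\sqrt\epsilon)\le(1+4\sqrt\epsilon)\sqrt{\omega\ell}.$$
If $\ell<1/4$, then (3.1) gives $m^2\le(1/2+4\epsilon)\omega\ell$. Averaging over $W$ proves (iii). □

**Theorem 3.2** *Let the error distribution be fixed, with mean zero and finite positive variance. Let $R\to0$ and $L=\log(1/R)$. Then $G(R)\to0$, and the following hold.*

*(i) If $\sigma_*^2=\sup_{t\ne0}2t^{-2}\log Ee^{t\varepsilon_1}$ is finite, then $G(R)\sim2\sigma_*^2R$.*

*(ii) If $-\log\Pr(|\varepsilon_1|>t)\sim Ct^d$ with $0<d<2$, then $G(R)\sim C^{-2/d}RL^{2/d-1}$. The asymptotic upper bound also holds if only $\Pr(|\varepsilon_1|>t)\le Ke^{-Ct^d}$.*

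*(iii) If $\Pr(|\varepsilon_1|>t)\sim Kt^{-\alpha}$ with $\alpha>2$, then $G(R)\sim\frac\alpha{\alpha-2}K^{2/\alpha}(R/L)^{1-2/\alpha}$.*

**Proof** Lemma 3.1(ii) with $\Lambda=e^2$ gives $G(R)\to0$. Apply Lemma 3.1(i) with $q=(1-\eta)R/L$, use the concavity of $V$, and let $\eta\to0$. This gives
$$G(R)\ge(1-o(1))V(R/L).\tag{3.2}$$

(i) We use the duality of Bobkov and Götze [26]. Take $\xi=\varepsilon_1$ in the notation of the last proof. By (2.5), $m(f)^2\le2\sigma_*^2\ell(f)$. Hence $c:=\sup_RG(R)/R=\lim_{R\to0}G(R)/R$ is at most $2\sigma_*^2$.

Conversely, for a bounded density $f$ and small $q$, let $W\in\{0,1\}$ satisfy $\Pr(W=1\mid\varepsilon_1)=qf(\varepsilon_1)$. Then $I(\varepsilon_1;W)=q\ell(f)+O(q^2)$ and $\operatorname{Var}E(\varepsilon_1\mid W)\ge qm(f)^2$. So $m(f)^2\le c\ell(f)$. For $f(x)$ proportional to $e^{tx}I(|x|\le T)$, this yields
$$\log E(e^{t\varepsilon_1};|\varepsilon_1|\le T)=tm(f)-\ell(f)\le ct^2/4.$$
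Letting $T\to\infty$ gives $c\ge2\sigma_*^2$.

(ii) The lower bound follows from (3.2), $V(q)\ge qt_q^2$ and $t_q\sim\{\log(1/q)/C\}^{1/d}$. For the upper bound fix $C'\in(0,C)$, and put
$$T=(L/C')^{1/d},\qquad\xi=\varepsilon_1I(|\varepsilon_1|\le T),\qquad\omega=T^{2-d}/C'.$$
Then $\omega\to\infty$ and $\xi^2/\omega\le C'|\varepsilon_1|^d$. Dominated convergence gives $Ee^{\xi^2/\omega}\to1$. Also $E(\varepsilon_1-\xi)^2\le e^{-L}E(\varepsilon_1^2e^{C'|\varepsilon_1|^d})=O(R)$. By (2.6) and Lemma 3.1(iii), $G(R)\le(1+o(1))\omega R$. Now let $C'\uparrow C$.

(iii) Here $t_q\sim(K/q)^{1/\alpha}$, so $V(q)\sim\frac\alpha{\alpha-2}K^{2/\alpha}q^{1-2/\alpha}$. Use Lemma 3.1(ii) with $\Lambda=R^{-(1-\eta)}$. The square of its first term is $O(R^{1-2(1-\eta)/\alpha})=o(V(R/L))$. The square of its second term is asymptotic to $(1-\eta)^{2/\alpha-1}V(R/L)$. Let $\eta\to0$ and combine with (3.2). □

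Table 1 lists the resulting thresholds, where $L_n=\log(n/\log p_n)$.

| Errors | Asymptotic value of $\lambda_n^*$ |
|---|---|
| Sub-Gaussian | $\sigma_*\sqrt{2\log p_n/n}$ |
| Weibull tail, $0<d<2$ | $C^{-1/d}\,L_n^{1/d-1/2}\sqrt{\log p_n/n}$ |
| Polynomial tail, $\alpha>2$ | $\sqrt{\alpha/(\alpha-2)}\;K^{1/\alpha}\{\log p_n/(nL_n)\}^{1/2-1/\alpha}$ |

Table 1 Exact thresholds when $\log n\ll\log p_n\ll n$

Condition (B4) holds in all three rows. In the first two, $\sqrt n\,\lambda_n^*/(\log n)^{1/d}\to\infty$, with $d=2$ in the first row. The expectation in (B4) is then $o(1/n)=o(\lambda_n^{*2})$. In the third row, (B4) reduces to $n\lambda_n^{*2}/n^{2/\alpha}\to\infty$, and this ratio is of order $(\log p_n/L_n)^{1-2/\alpha}$. We draw three conclusions.

(1) For every fixed error distribution with finite variance, $\log p_n=o(n)$ gives $\lambda_n^*\to0$. Then $\nu_n=\sqrt{\lambda_n^*}$ satisfies (B2)(ii), so Theorems 2.2 and 2.6 allow $\lambda_1\to0$. Conversely, if $R_n$ is bounded away from zero along a subsequence, then so is $\lambda_n^*$, and (B4) holds along it. By Theorem 2.9(ii), $\log p_n=o(n)$ is therefore the exact range in which a vanishing $\lambda_1$ can work for all designs.

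(2) Take $\lambda_1\asymp n^{(d_3-1)/2}$ with $0<d_3<1$, as in the discussion of the conditions in [5]. For $d<2$, condition (1.1) requires $\log p_n=o(n^{dd_3/2})$. The true critical order is $\log p_n\asymp n^{d_3}/(\log n)^{2/d-1}$. Thus Weibull tails cost only a logarithmic factor. For Laplace errors the exponent of $n$ is doubled.

(3) In cases (i) and (ii) of Theorem 3.2, $G(\pi R)/G(R)\to\pi$. So (B2)(ii) holds with $\nu_n=\lambda_n^*$ whenever $R_n\to0$. The sufficiency of the first two thresholds therefore extends to polynomial dimensions.

## 4. Minimal signal strength

The threshold for $\lambda_1$ also determines how small the nonzero coefficients may be.

**Theorem 4.1** *Assume the conditions of the first sentence of Theorem 2.9. Suppose also that $\log p_n/\log n\to\infty$, $\tau_{n1}\ge C_1>0$ and $\lambda_2\|\beta_{10}\|=o(\lambda_n^*)$.*

*(i) If $\liminf b_{n1}/\lambda_n^*>a$, there is a choice of $\lambda_1$ such that, for every standardized $\mathbf X_2$, $\hat\beta_n^0$ is a local minimizer with support $J_{n1}$ with probability tending to one.*

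*(ii) If $\limsup b_{n1}/\lambda_n^*<a$, then for the design of Theorem 2.9(ii), with probability tending to one, no value of $\lambda_1$ makes $\hat\beta_n^0$ a local minimizer with support $J_{n1}$.*

**Proof** We first show that
$$\|\hat\beta_{1n}^0-\beta_{10}\|_\infty=o_P(\lambda_n^*).\tag{4.1}$$
The bias satisfies $\|\beta^*-\beta_{10}\|\le\lambda_2\|\beta_{10}\|/C_1=o(\lambda_n^*)$. By (2.3), it remains to prove $\max_j|u_j^T\varepsilon|=o_P(\sqrt n\,\lambda_n^*)$ for at most $n$ deterministic unit vectors $u_j$ orthogonal to $\mathbf 1$.

By (B4) there are $M_n\to\infty$ with $M_n\le\sqrt n$ and $M_n\max_i\varepsilon_i^2=o_P(n\lambda_n^{*2})$. Put $q_0=M_n/n$ and $h(q)=q\log(e/q)$, which increases on $(0,1)$. Lemma 3.1(i) with $\eta=1/2$ and the concavity of $G$ give
$$\tfrac34qt_q^2\le G(5h(q))\le\lambda_n^{*2}\{1+5h(q)/R_n\}.$$
Hence $t_q^2\le\omega\log(e/q)$ for $q_0\le q<1$, where $\omega=7\lambda_n^{*2}\{1/h(q_0)+1/R_n\}$.

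The variables $\xi_i=\varepsilon_iI(|\varepsilon_i|\le t_{q_0})$ therefore satisfy $E\exp\{\xi_i^2/(2\omega)\}\le\int_0^1\sqrt{e/q}\,dq=2\sqrt e$. Since $u_j^T\mathbf 1=0$, the sub-Gaussian maximal inequality [25, Section 2.5] gives
$$\max_j|u_j^T\boldsymbol\xi|=O_P(\sqrt{\omega\log n})=o_P(\sqrt n\,\lambda_n^*).$$
Here we used $h(q_0)\ge M_n\log n/(2n)$ and $\log n=o(\log p_n)$. The vector $\varepsilon-\boldsymbol\xi$ has $O_P(M_n)$ nonzero entries, so its norm is also $o_P(\sqrt n\,\lambda_n^*)$. This proves (4.1).

For (i), take $\lambda_1=(1+\delta)\lambda_n^*$ and $s_n=\delta\lambda_n^*$ with $\delta>0$ small. Then (B3) holds for large $n$, and $B_n\le\lambda_2\|\beta_{10}\|/\sqrt{C_1}=o(\lambda_1)$. Theorem 2.9(i) applies.

For (ii), suppose that $\hat\beta_n^0$ is a local minimizer with support $J_{n1}$. Its normal equations force $p'_{\lambda_1}(|\hat\beta^0_{nj}|)=0$ for $j\in J_{n1}$. By (2.2) and (2.15),
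$$\min_{j\in J_{n1}}|\hat\beta^0_{nj}|\ge a\lambda_1\ge(a+o_P(1))\lambda_n^*,$$
where the $o_P(1)$ term does not depend on $\lambda_1$. By (4.1), this event has probability tending to zero. □

## 5. Discussion

We have shown that, under a Lindeberg condition, the error distribution enters the threshold for the oracle property of the NPR estimator only through its distortion-rate function at the rate $n^{-1}\log p_n$. Since $\lambda_2=0$ is allowed, the results also cover the SCAD and the MCP without a ridge term.

The threshold is exact for the class of all standardized designs, and a particular design, such as one with bounded entries, may admit a smaller $\lambda_1$. The lower bounds concern the criterion (2.1), and they make no claim about methods based on other losses. They also require (B4), which fails, for example, for polynomial tails in polynomial dimension. Estimating $\lambda_n^*$ from the data and computing the global minimizer are separate problems that we have not treated.
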